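# A martingale identity and sharp coverage guarantees for nonparametric posterior learning in emission tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the credible intervals of nonparametric posterior learning in emission tomography are valid confidence intervals when the number of pixels $p$ grows with the number of photons $N$. Poisson noise followed by gamma reweighting is a Feller diffusion run for unit time. We show that, for every design, the maximum likelihood reconstruction is a harmonic function for this diffusion. Up to exponentially small boundary terms, the samples are therefore unbiased and have an explicit covariance and Laplace transform. We deduce a non-asymptotic Bernstein–von Mises theorem and a coverage formula, also for misspecified and non-injective designs. For well-conditioned designs, coverage is nominal once $N\gg p\log p$, and this condition is sharp. In comparison, the Bayesian posterior can fail when $p\gg N^{1/2}$, and maximum likelihood and the Poisson percentile bootstrap can fail when $p\gg N^{3/4}$. Among weight laws with unit mean, unit variance and finite moments, only the exponential law has this property. We also give a way of including MRI data that preserves the identity at any regularization strength.

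## 1. Introduction

In emission tomography (ET), which includes PET and SPECT, an image $\lambda$ with $p$ pixels is reconstructed from about $N$ Poisson counts. Clinical conclusions rest on linear functionals $h^\top\lambda$, such as the uptake in a lesion or an organ, and these need error bars.

Goncharov, Barat and Dautremer (2021), cited below as GBD, adapted nonparametric posterior learning (NPL; Lyddon et al., 2018; Fong et al., 2019) to this task; see also Filipović et al. (2021). The basic form is a weighted likelihood bootstrap (Newton and Raftery, 1994): each photon receives an independent exponential weight and the image is reconstructed again. For a fixed design and increasing acquisition time, GBD proved consistency and, subject to a conjecture, tightness. They raised the question of coverage, and noted that a single scan may contain too few counts for such asymptotics. This leaves two problems.

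**Problem 1.** *Find the coverage of NPL credible intervals, and the number of photons per pixel needed for it to be nominal.*

**Problem 2.** *Retain a coverage guarantee when the design is wrong and the MRI-based regularization does not vanish.*

General theory suggests a pessimistic answer to Problem 1. A nonlinear estimator typically has bias of order $p/N$, so plug-in inference needs $p^2\ll N$ (Portnoy, 1988; Lin et al., 2024). The jackknife relaxes this to $p^{3/2}\ll N$, up to logarithms (Lin et al., 2024). Iterated bias corrections go further (Koltchinskii, 2022), but they change the estimator.

On the Bayesian side, Bochkina and Green (2014) found the limiting posterior in ET for fixed $p$. Gaussian approximations in growing dimension require the squared effective dimension to be small compared with $N$ (Katsevich and Spokoiny, 2025). Wang et al. (2026) go beyond this range for the Poisson linear model, with guarantees for sampling but not for coverage. For weighted bootstraps, Spokoiny and Zhilova (2015) justify likelihood-based confidence sets when $p^3\ll N$, and Rosen and Xu (2026) treat constrained parameters by classical asymptotics.

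We show that NPL in ET needs no bias correction. It is classical that the leading bias term of maximum likelihood vanishes in linear (mixture) families (Amari, 1985). The next term does not vanish. Exponential reweighting cancels that term and all later ones, because of an exact martingale identity (Theorem 1). The identity gives the distribution of the samples (Theorem 2) and their coverage (Theorem 3), under a condition that is sharp (Theorem 4). For Problem 2 we modify the way the prior is randomized. The resulting guarantee for the penalized target needs no assumption on the design or on the true intensities (Corollary 1).

Section 2 fixes the model, and Section 3 shows how the Bayesian posterior loses coverage. Section 4 contains the algorithm and the identity, and Section 5 their consequences. Section 6 discusses limitations. The remaining proofs are in the Appendix.

## 2. Preliminaries

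### 2.1. Notations

The symbols $\succeq,\succ$ compare vectors componentwise, and $\le$ between symmetric matrices is the semidefinite order. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $J^+$ for the Moore–Penrose inverse. The law $\Gamma(a,b)$ has shape $a$ and rate $b$, with $\Gamma(0,b)=\delta_0$. The standard normal distribution function is $\Phi$, and $z_\gamma=\Phi^{-1}(1-\gamma/2)$. The letter $C$ denotes absolute constants, and $a\ll b$ means $a/b\to0$.

If $W$ is a real posterior draw given data $Y$, its equal-tailed credible interval is
$$I_\gamma(W)=\{w:\ P(W\le w\mid Y)\ge\gamma/2,\ \ P(W\ge w\mid Y)\ge\gamma/2\}.$$

### 2.2. Mathematical model for ET

The counts along $d$ lines of response (LORs) are independent, with
$$Y_i\sim\mathrm{Po}(\mu_i),\qquad \mu\in\mathbb R^d_+,\qquad N=\|\mu\|_1 .$$
The design $A$ is a nonnegative $d\times p$ matrix with nonzero rows $a_i^\top$, and $t$ is the acquisition time. The model is *well-specified* if $\mu=tA\lambda$ for a true image $\lambda$. We assume this only where stated.

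Reconstructions are constrained to a cone $\mathcal K=\{\lambda: c_k^\top\lambda\ge0,\ k\le m\}$ of one of two types:

- *Image positivity*, as in GBD: $c_k=e_k$ and $m=p$.
- *Sinogram positivity* (Lim et al., 2018; Bousse et al., 2020): $c_k=a_k$ and $m=d$.

### 2.3. Regularization and multimodal data

Side information enters through expected pseudo-counts $\alpha\in\mathbb R^d_+$ and a symmetric matrix $R\ge0$. Neither depends on $Y$. The matrix $R$ may define an MRI-guided quadratic penalty (Bowsher et al., 2004), or penalize deviations from the means over MRI segments.

Rows with $\mu_i=0$ may be appended to $A$ as virtual LORs that carry only pseudo-photons. For example, a pseudo-sinogram $\Lambda_{\mathcal M}$ with exposure $\theta$ corresponds to rows $(\theta/t)a_i$ with pseudo-counts $\theta\Lambda_{\mathcal M,i}$. The case $\alpha=0$, $R=0$ is called *unregularized*.

Let $E=\mathrm{Span}(A^\top)+\mathrm{Range}(R)$. For $X\in\mathbb R^d_+$ and $\zeta\in E$, define
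$$L(\lambda\mid X,\zeta)=\sum_{i}\big\{t\,a_i^\top\lambda-X_i\log (a_i^\top\lambda)\big\}+\tfrac12\lambda^\top R\lambda-\zeta^\top\lambda,\tag{2.1}$$
with $0\log0=0$. This function is convex and constant along $E^\perp$, so we consider functionals $h\in E$.

Put $\nu=\mu+\alpha$. As in GBD, the target of inference is the penalized Kullback–Leibler projection
$$\lambda_*\in\arg\min_{\lambda\in\mathcal K}L(\lambda\mid\nu,0).$$
In the well-specified unregularized model, we take $\lambda_*$ to be the true image.

## 3. A motivating example

Let $W$ be a posterior draw, and take its mean and variance over both the data and the draw. Chebyshev's inequality, followed by Markov's inequality for the conditional probability, gives
$$P\big(w\in I_\gamma(W)\big)\le\frac{2\operatorname{var}W}{\gamma\,(\mathbb EW-w)^2}.\tag{3.1}$$

Suppose the model is well-specified and all columns of $A$ have the same sum $b$. Give the pixels independent $\Gamma(a_0,b_0)$ priors, as in the Gibbs sampler studied by GBD. Under this prior the total activity is independent of the pixel proportions. The likelihood factorizes in the same way, so the posterior of the total activity is
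$$W\mid Y\sim\Gamma(\|Y\|_1+pa_0,\ tb+b_0).$$
Let $\bar\lambda$ be the true mean pixel value. By (3.1), the coverage is at most
$$\frac{2(2N+pa_0)}{\gamma\,p^2(a_0-b_0\bar\lambda)^2}.$$
Keep $a_0,b_0,\bar\lambda$ fixed. Unless the prior mean equals $\bar\lambda$, the coverage tends to zero when $p\gg N^{1/2}\to\infty$, however well the Markov chain mixes.

For unregularized NPL, the total activity has conditional law $\Gamma(\|Y\|_1,tb)$. It is unbiased whatever the value of $p$. This functional is linear in the data, whereas the reconstructed uptake in a subregion generally is not. We will see that the conclusion extends to every region.

## 4. Nonparametric posterior learning as a diffusion

### 4.1. The algorithm

**Algorithm 1.** Given $Y$, produce each sample independently as follows.

1. Draw independent $Y_i'\sim\mathrm{Po}(\alpha_i)$ and $\zeta\sim \mathrm N(0,2R)$.
2. Draw independent $G_i\sim\Gamma(Y_i+Y_i',1)$.
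3. Return a measurably chosen $\widetilde\lambda\in\arg\min_{\lambda\in\mathcal K}L(\lambda\mid G,\zeta)$.

A minimizer exists because $L$ is lower semicontinuous and coercive on the projection of $\mathcal K$ onto $E$.

**Remark 1.** With image positivity and no regularization, this is the algorithm of GBD with $\theta^t=\beta^t=0$. The regularized version differs from theirs in two ways. The pseudo-counts have fixed means and are drawn from a Poisson law before reweighting. The penalty is perturbed as in randomize-then-optimize (Bardsley et al., 2014), but with covariance $2R$ in place of $R$.

Some such change is needed. Take $A=I$, $R=tI$ and $\mu_i=t$, and leave the penalty unperturbed. Each sampled pixel is then a strictly concave function of $G_i/t$, with bias of order $1/t$. By (3.1), the coverage of $\sum_j\lambda_{*j}$ vanishes when $N^{1/2}\ll p\ll N$.

### 4.2. The martingale identity

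Consider the diffusion
$$dX_i=\sqrt{2X_i}\,dB_i,\qquad d\zeta=(2R)^{1/2}dB',\qquad (X(0),\zeta(0))=(\nu,0),\tag{4.1}$$
driven by independent Brownian motions. Its generator is
$$\mathcal L=\sum_iX_i\,\partial_{X_i}^2+\operatorname{tr}(R\,\nabla_\zeta^2).$$
Each $X_i$ is a Feller (1951) diffusion, absorbed at zero, with
$$\mathbb Ee^{-uX_i(s)}=\exp\{-\nu_iu/(1+su)\}.\tag{4.2}$$
At $s=1$, the right-hand side equals $\mathbb E(1+u)^{-Y_i-Y_i'}=\mathbb Ee^{-uG_i}$. Hence the pair $(G,\zeta)$ of Algorithm 1 has the same unconditional law as $(X(1),\zeta(1))$. This link between branching diffusions and Poisson–gamma conjugacy is well known (Ethier and Griffiths, 1993; Papaspiliopoulos et al., 2016). To our knowledge, its consequence for the reconstruction map is new.

Fix a translate of $E$. Let $\mathcal O$ be the set of $(X,\zeta)\in\mathbb R_+^d\times E$ for which (2.1) has a critical point $T$ in this translate, with $AT\succ0$ and with Hessian
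$$H=\sum_iX_ix_ix_i^\top+R,\qquad x_i=\frac{a_i}{a_i^\top T},$$
positive definite on $E$. By convexity, $T=T(X,\zeta)$ is unique. By the implicit function theorem, $\mathcal O$ is relatively open and $T$ is smooth, including at points where some $X_i$ vanish.

**Theorem 1 (harmonicity of the reconstruction).** *On $\mathcal O$,*
$$\mathcal LT=0,\qquad \mathcal L\Big(\frac{X_i}{a_i^\top T}\Big)=0,\qquad \mathcal LH^+=0 .$$
*Consequently, while the diffusion stays in $\mathcal O$, the image $\lambda(s)=T(X(s),\zeta(s))$ is a local martingale. With $d\mathcal N=\sum_ix_i\,dX_i+d\zeta$, it satisfies*
$$d\lambda=H^+d\mathcal N,\qquad d\langle\mathcal N\rangle=2H\,ds,\qquad d\langle\lambda\rangle=2H^+ds.\tag{4.3}$$

*Proof.* Put $r_i=X_i/a_i^\top T$. The equation for $T$ is
$$\sum_i r_ia_i+\zeta-RT=t\sum_ia_i.\tag{4.4}$$
Fix a point of $\mathcal O$, and consider the straight lines through it with directions $(\sqrt{X_i}\,e_i,0)$, $i\le d$, and $(0,R^{1/2}e_j)$, $j\le p$. A dot denotes differentiation along one such line, and $\sum'$ denotes summation over the lines. Thus $\mathcal Lf=\sum'\ddot f$.

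Differentiating (4.4) gives $H\dot T=\sum_i\dot X_ix_i+\dot\zeta$. Therefore
$${\sum}'\,\dot T\dot T^\top=H^+HH^+=H^+,\qquad {\sum}'\,\dot X_i\dot T=X_iH^+x_i.$$
Next,
$$(a_i^\top T)\,\ddot r_i=2X_i(x_i^\top\dot T)^2-2\dot X_i\,x_i^\top\dot T-X_i\,x_i^\top\ddot T .$$
After summation over the lines, the first two terms become $\pm2X_ix_i^\top H^+x_i$ and cancel. Hence $\mathcal Lr_i=-r_i\,x_i^\top\mathcal LT$.

Applying $\mathcal L$ to (4.4) now gives $H\,\mathcal LT=0$. So $\mathcal LT=0$, and then $\mathcal Lr_i=0$. Finally, $H^+=\partial T/\partial\zeta$ on $E$, and $\partial/\partial\zeta$ commutes with $\mathcal L$. Itô's formula gives (4.3). ∎

The cancellation uses a property of the logarithmic loss: for each photon, the Hessian of the loss is the outer product of its gradient. This holds at every data vector, so the model need not be well-specified.

## 5. Non-asymptotic analysis of the algorithm

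### 5.1. The noise level

Put $x_i^*=a_i/a_i^\top\lambda_*$ and
$$F=\sum_i\mu_i\,x_i^*x_i^{*\top},\qquad J=\sum_i\nu_i\,x_i^*x_i^{*\top}+R.$$

**Assumption 1.** We have $c_k^\top\lambda_*>0$ for all $k$, and $J$ is positive definite on $E$.

Under sinogram positivity this allows zero pixels. Zero pixels under image positivity are considered in Section 5.4. Our bounds depend on the problem only through $m+p$ and the *noise level* $\varepsilon$, defined by
$$\varepsilon^2=\max_{k\le m}\frac{c_k^\top J^+c_k}{(c_k^\top\lambda_*)^2}.$$
In all statements, $\varepsilon$ may be replaced by any upper bound.

**Remark 2.** In the well-specified unregularized model, $\varepsilon$ is the largest relative standard error of a pixel, or of a fitted LOR intensity, computed from the Fisher information. Three bounds are useful in that model.

(a) Under sinogram positivity, $\varepsilon^2\le1/\min_i\mu_i$ for every design, because $J\ge\mu_ix_i^*x_i^{*\top}$.

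(b) Under image positivity, suppose the entries of $\lambda_*$ are within a factor $K$ of each other, and likewise those of $\Lambda=A\lambda_*$. Then $F\ge tA^\top A/\max_i\Lambda_i$ and $N\max_i\Lambda_i\le Kt|\Lambda|^2$. It follows that
$$\varepsilon^2\le K^3\operatorname{cond}(A)^2\,p/N,$$
where $\operatorname{cond}(A)$ is the ratio of the extreme nonzero singular values.

(c) Let $A$ be the X-ray transform $\mathcal P$ on a regular grid in $[0,1]^D$, $D=2,3$, integrated over detector bins that cover all lines meeting the cube. Use image positivity, and let the pixel values lie between two positive constants, so that $N\asymp t$. Write $f_u$ for the step function with values $u$. For sufficiently fine bins, the Fourier slice theorem gives
$$u^\top Fu\gtrsim t\|\mathcal Pf_u\|_{L^2}^2\asymp t\int|\widehat f_u(\omega)|^2|\omega|^{-1}d\omega\gtrsim t\,p^{-1-1/D}|u|^2 .$$
The last step holds because a fraction at least $(2/\pi)^{2D}$ of the energy of $f_u$ lies in $|\omega|_\infty\le\pi p^{1/D}$. Hence $\varepsilon^2\lesssim p^{1+1/D}/N$.

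### 5.2. Distribution of the samples

Realize $(G,\zeta)$ as the endpoint of (4.1), and put
$$q=2(m+p)\exp\{-1/(800\varepsilon^2)\}.$$

**Theorem 2 (mean, covariance and Laplace transform).** *Let Assumption 1 hold.*

*(i) There is a random vector $\lambda^\circ$, equal to $\widetilde\lambda$ modulo $E^\perp$ with probability at least $1-q$, such that*
$$\mathbb E\lambda^\circ=\lambda_*,\qquad 2(1-2q)J^+\le\operatorname{cov}\lambda^\circ\le2J^+.$$

*(ii) If $R=0$, then $\|\mathbb EA\widetilde\lambda-A\lambda_*\|_1\le3q\,\|A\lambda_*\|_1$.*

*(iii) Let $v\in E$ satisfy $v^\top J^+v\le(60\varepsilon)^{-2}$. Then $L(\cdot\mid\nu,v)$ has a minimizer $\lambda_v$ on $\mathcal K$. Moreover, there is an event $\Omega_v$ of probability at least $1-q$ such that*
$$(1-q)\,e^{v^\top\lambda_v}\le\mathbb E\big[e^{v^\top\widetilde\lambda};\,\Omega_v\big]\le e^{v^\top\lambda_v}.$$

The usual formulas for the mean and variance of a reconstruction are Taylor approximations (Fessler, 1996). For NPL samples, the errors are exponentially small in $\varepsilon^{-2}$. Each value of the Laplace transform is obtained from one noiseless reconstruction with shifted detector sensitivities.

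### 5.3. Coverage of credible intervals

For $h\in E\setminus\{0\}$, put $w_i=h^\top J^+x_i^*$ and
$$S_0=\sum_iw_i(Y_i-\mu_i),\qquad \sigma^2=h^\top J^+h,\qquad\sigma_0^2=\operatorname{var}S_0,\qquad\sigma_1^2=2\sigma^2-\sigma_0^2 .$$
Since $\sigma_0^2=h^\top J^+FJ^+h$, we have $\sigma_0\le\sigma\le\sigma_1\le\sqrt2\,\sigma$. Without regularization, $\sigma_0=\sigma=\sigma_1$.

**Theorem 3 (Bernstein–von Mises theorem and coverage).** *Let Assumption 1 hold with $\varepsilon\le1$. Suppose that*
$$\eta:=\varepsilon\sqrt{8\log\{(m+p)/\varepsilon^2\}}\le1/5,$$
*and put $\Delta=\eta\sqrt{\log(1/\eta)}$. The following hold for every $h\in E\setminus\{0\}$.*

*(i) With probability at least $1-6\eta$,*
$$\sup_{z\in\mathbb R}\Big|P\big(h^\top\widetilde\lambda\le h^\top\lambda_*+S_0+\sigma_1z\mid Y\big)-\Phi(z)\Big|\le C\Delta .$$

*(ii) For every $\gamma\in(0,1/2]$,*
$$\Big|P\big(h^\top\lambda_*\in I_\gamma(h^\top\widetilde\lambda)\big)-\big\{2\Phi(z_\gamma\sigma_1/\sigma_0)-1\big\}\Big|\le C\Delta,$$
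*where the term in braces is $1$ if $\sigma_0=0$. In particular, the coverage is at least $1-\gamma-C\Delta$. Without regularization, it is within $C\Delta$ of $1-\gamma$.*

The error tends to zero whenever $\varepsilon^2\log(m+p)\to0$. In the well-specified unregularized model, $\sigma^2$ is the Cramér–Rao bound, so the intervals also have efficient length.

In the setting of Remark 2(b), with bounded $K$ and bounded condition number, it suffices that $N\gg p\log p$. For the X-ray transform it suffices that $N\gg p^{3/2}\log p$ in two dimensions, and $N\gg p^{4/3}\log p$ in three. Both X-ray ranges include resolutions at which the Bayesian intervals of Section 3 have vanishing coverage.

Pseudo-photons can be used to enforce the hypotheses.

**Corollary 1 (arbitrary designs and count levels).** *Use image positivity, with arbitrary $A,\mu,t,\alpha,R$. Given a reference image $\lambda^{\mathcal M}\succ0$ and $\alpha_0>0$, append for each pixel $j$ the virtual LOR $\alpha_0e_j/(t\lambda_j^{\mathcal M})$ with expected pseudo-count $\alpha_0$. Then Assumption 1 holds with $\varepsilon^2\le1/\alpha_0$. If $\alpha_0/\log(2p)\to\infty$, then for $\gamma\le1/2$,*
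$$P\big(h^\top\lambda_*\in I_\gamma(h^\top\widetilde\lambda)\big)\ge1-\gamma-o(1),$$
*uniformly in $A,\mu,t,\alpha,R,\lambda^{\mathcal M}$ and $h\in\mathbb R^p$.*

Indeed, the virtual LORs add the gamma penalty $\alpha_0\sum_j(\lambda_j/\lambda_j^{\mathcal M}-\log\lambda_j)$ of Lange et al. (1987) to the definition of the target. Hence $\lambda_*\succ0$, $E=\mathbb R^p$ and $J\ge\alpha_0\operatorname{diag}(\lambda_{*j}^{-2})$, and Theorem 3 applies. The corollary allows $p\gg N$.

### 5.4. Active positivity constraints

Theorem 1 also makes the Lagrange multipliers local martingales. This lets us treat zero pixels under image positivity.

Suppose that $\lambda_*$ vanishes on a set $Z$ of pixels, and that
$$g_j:=\partial_jL(\lambda_*\mid\nu,0)>0\qquad(j\in Z).$$
In the well-specified unregularized model, this inequality holds for every pixel crossed by an LOR of zero intensity. Those pixels span the space $\mathcal V$ of GBD.

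Form the *reduced model* by deleting the pixels in $Z$ and the rows that then become zero. Such rows have $\nu_i=0$. Define $x_i^*$ and $J$ in the full model using the retained rows, and put
$$\varepsilon_0^2=\max_{j\in Z}\ \max\Big\{\frac{J_{jj}}{g_j^2},\ \max_i\frac{x^*_{ij}}{g_j}\Big\}.$$

**Proposition 1.** *Let the reduced model satisfy Assumption 1. With its value of $q$, put $q_0=q+4p\exp\{-1/(14\varepsilon_0^2)\}$. With probability at least $1-q_0$, the sample $\widetilde\lambda$ vanishes on $Z$ and minimizes the reduced objective.*

*Consequently, whenever Theorem 3 applies to the reduced model and the restriction of $h$, its conclusions hold for the full sampler, with $\eta$ and $\Delta$ increased by $\sqrt{q_0}$.*

The algorithm does not need to know $Z$.

### 5.5. Sharpness and the role of exponential weights

Let $A$ be block diagonal with $n$ copies of
$$A_0=\frac13\begin{pmatrix}2&1\\1&0\\0&2\end{pmatrix}.$$
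Take $\lambda_*=(3,6,\dots,3,6)$, $\mu=tA\lambda_*$ and $h=(1,0,\dots,1,0)$, with no regularization. The two positivity cones coincide. Here $p=2n$, $N=9nt$ and $\varepsilon^2\asymp1/t$.

**Theorem 4.** *In this model, fix $\gamma\in(0,1/2]$ and let $n,t\to\infty$.*

*(i) The coverage of $h^\top\lambda_*$ by NPL tends to $1-\gamma$ if $t\gg\log n$. It tends to $0$ if $t\le\frac15\log n$.*

*(ii) Replace the exponential photon weights by independent copies of a non-exponential variable $\xi\ge0$ with mean $1$, variance $1$ and all moments finite. Let $k\ge3$ be the first index with $\mathbb E\xi^k\ne k!$. If $p\gg N^{1-1/(2k-2)}$, the coverage of the equal-tailed interval tends to $0$.*

*(iii) If $p\gg N^{3/4}$, the maximum likelihood estimator $\widehat\lambda$ satisfies $|h^\top(\widehat\lambda-\lambda_*)|/\sigma\to\infty$ in probability.*

The index $k$ exists because the exponential law is determined by its moments. Thus every other weight law in this class can fail even when the number of photons per pixel is a positive power of $N$. Poisson resampling of the photons has $\mathbb E\xi^3=5$, so it fails when $p\gg N^{3/4}$.

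## 6. Discussion

NPL was brought to ET as a computationally convenient substitute for Bayesian sampling. The results above give a statistical reason to use it. Its intervals remain calibrated at resolutions where Bayesian intervals, Wald intervals and other percentile bootstraps can fail. They also suggest a rule for including MRI data: give pseudo-data both layers of randomness that real photons receive.

The results have four limitations.

- With regularization, the intervals cover the penalized projection. They do not account for its distance from the true image.
- Constraints that are active with a zero multiplier are excluded. Cold spots inside active tissue are an example under image positivity, and bootstrap consistency can fail at such points even in fixed dimension (Andrews, 2000). Sinogram positivity and Corollary 1 both avoid this case.
- We do not treat general convex penalties, or a pseudo-sinogram fitted to the same counts as in GBD.
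- The constants are not optimized, and we do not claim that the bounds are numerically small for a given clinical scan.

## Appendix A. Two probabilistic inequalities

The first lemma is a standard matrix martingale bound; see Bacry et al. (2018).

**Lemma A.1.** *Let $dM=\sum_lK_l\,dB_l$ and $M(0)=0$, where the $K_l$ are predictable symmetric $r\times r$ matrices with $\sum_lK_l^2\le VI$. Then*
$$P\Big(\sup_{s\le1}\|M(s)\|\ge x\Big)\le2r\,e^{-x^2/(2V)}.$$

*Proof.* In a basis where $M$ has eigenvalues $\ell_i$, the second derivative of $\operatorname{tr}e^M$ in the direction $K$ is
$$\sum_{i,j}K_{ij}^2\int_0^1e^{u\ell_i+(1-u)\ell_j}du\le\operatorname{tr}(K^2e^M).$$
By Itô's formula, $e^{-c^2Vs/2}\operatorname{tr}e^{cM(s)}$ is a nonnegative supermartingale starting at $r$. Apply the maximal inequality with $c=\pm x/V$. ∎

**Lemma A.2.** *Let $W$ be centered and infinitely divisible, with variance $V>0$ and fourth cumulant at most $\varrho^2V$. Then*
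$$\big|P(W\le x)-\Phi(x/\sqrt V)\big|\le \frac{C\varrho}{\sqrt V+|x|}.$$

*Proof.* Write $W$ as a sum of $n$ i.i.d. terms $W_l$. The inequality of Nagaev (1965) bounds the left-hand side by $Cn\mathbb E|W_1|^3/(\sqrt V+|x|)^3$. By the Cauchy–Schwarz inequality,
$$n\mathbb E|W_1|^3\le\{V(\varrho^2V+3V^2/n)\}^{1/2},$$
which tends to $\varrho V$. ∎

## Appendix B. Proofs

### B.1. Localization

Let $T$ take values in $\lambda_*+E$. We use linear coordinates on $E$ in which $J=I$, and restrict all linear forms to $E$.

Put $\bar c_k=c_k/c_k^\top\lambda_*$, so that $|\bar c_k|\le\varepsilon$. Each $a_i$ is a nonnegative combination of the $c_k$. Hence $x_i^*$ is a convex combination of the $\bar c_k$, and $|x_i^*|\le\varepsilon$.

For $0<\eta\le1/5$, let $\mathcal O_\eta$ be the subset of $\mathcal O$ on which
$$\max_k|\bar c_k^\top(T-\lambda_*)|\le\eta,\qquad\|M\|\le\eta,\qquad\text{where } M=\sum_i(X_i-\nu_i)\,x_i^*x_i^{*\top}.\tag{B.1}$$
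On this set, $x_i=x_i^*/(1+\delta_i)$ with $|\delta_i|\le\eta$. Since $\sum_iX_ix_i^*x_i^{*\top}+R=I+M$, the eigenvalues of $H$ lie between $(1-\eta)/(1+\eta)^2$ and $(1+\eta)/(1-\eta)^2$. Therefore
$$\sum_iX_ix_i^*x_i^{*\top}\le\tfrac65I,\qquad\tfrac12I\le H\le2I,\qquad\|H-I\|\le5\eta.\tag{B.2}$$
Also $T\in\mathcal K$. By convexity, every minimizer of $L$ on $\mathcal K$ then equals $T$ modulo $E^\perp$.

The set $\mathcal O_\eta$ is closed. Indeed, along a convergent sequence in it, $AT$ stays in a compact subset of the open orthant, and $RT$ is bounded by (4.4). So $T$ is bounded, and any limit point is a critical point satisfying (B.1) and (B.2).

It follows that a continuous path in $\mathbb R^d_+\times E$ starting at $(\nu,0)$ stays in $\mathcal O_\eta$ up to and including the first time $\tau$ at which one of the inequalities in (B.1) becomes an equality.

Take the path (4.1). Before $\tau$, (4.3) and (B.2) show that $\bar c_k^\top\lambda$ has quadratic variation rate at most $4\varepsilon^2$. The coefficients of $M$ are $K_i=\sqrt{2X_i}\,x_i^*x_i^{*\top}$, and they satisfy $\sum_iK_i^2\le4\varepsilon^2I$. Lemma A.1, applied to the stopped processes, gives
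$$P(\tau\le1)\le2(m+p)\exp\{-\eta^2/(8\varepsilon^2)\}.\tag{B.3}$$

### B.2. Proof of Theorem 2

Take $\eta=1/5$, so that $P(\tau\le1)\le q$.

**(i)** Put $\lambda^\circ=\lambda(\tau\wedge1)$. The stopped process $\lambda$ has bounded quadratic variation, so $\mathbb E\lambda^\circ=\lambda_*$. By Theorem 1 and (B.2), the stopped process $H^{-1}$ is a bounded martingale. Hence
$$\operatorname{cov}\lambda^\circ=2\int_0^1\mathbb E[H(s)^{-1};\tau>s]\,ds=2\int_0^1\big(I-\mathbb E[H(\tau)^{-1};\tau\le s]\big)ds .$$
The claim follows from $0\le H(\tau)^{-1}\le2I$.

**(ii)** If $R=0$, optimizing over the scale of $\lambda$ shows that every minimizer satisfies $t\|A\lambda\|_1=\|X\|_1$. The process $\|X(s)\|_1$ is a martingale. Thus
$$\|\mathbb EA(\widetilde\lambda-\lambda^\circ)\|_1\le t^{-1}\mathbb E\big[\|X(1)\|_1+\|X(\tau)\|_1;\tau\le1\big]=2\,\mathbb E\big[\|A\lambda(\tau)\|_1;\tau\le1\big].$$
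The right-hand side is at most $\frac{12}5q\|A\lambda_*\|_1$.

**(iii)** Here $|v|\le1/(60\varepsilon)$. Redefine $\lambda(s)$ and $\tau$ using the path
$$(\nu,(1+s)v)\quad\text{for }-1\le s\le0,\qquad (X(s),\zeta(s)+(1-s)v)\quad\text{for }0\le s\le1 .$$
On the first part, $M=0$ and $d\lambda=H^{-1}v\,ds$, with $|\bar c_k^\top H^{-1}v|\le1/30$. Hence $\tau>0$, and we may take $\lambda_v=\lambda(0)$.

On the second part, Theorem 1 gives
$$d\lambda=H^{-1}d\mathcal N-H^{-1}v\,ds .$$
The martingale $\int v^\top H^{-1}d\mathcal N$ has the bounded quadratic variation rate $2v^\top H^{-1}v$. So its stochastic exponential is exactly $\exp\{v^\top(\lambda(s)-\lambda_v)\}$, and
$$dQ=\exp\{v^\top(\lambda(\tau\wedge1)-\lambda_v)\}\,dP$$
defines a probability measure.

By Girsanov's theorem, under $Q$ and before $\tau$, the process $\lambda$ has drift $H^{-1}v$, and $X_i$ has drift $2X_i\,x_i^\top H^{-1}v$. We have $|x_i^\top H^{-1}v|\le\frac52\varepsilon|v|$. By (B.2), the drift of $M$ therefore has norm at most $6\varepsilon|v|\le1/10$.

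Under either measure, the total drift of $\bar c_k^\top\lambda$ over $[-1,\tau\wedge1]$ is at most $1/15$ in absolute value. Thus $\tau\le1$ requires the martingale part of $M$, or of some $\bar c_k^\top\lambda$, to reach size $1/10$. As in (B.3), this has probability at most $q$ under both $P$ and $Q$.

Put $\Omega_v=\{\tau>1\}$. On this event $v^\top\lambda(1)=v^\top\widetilde\lambda$, so
$$\mathbb E\big[e^{v^\top(\widetilde\lambda-\lambda_v)};\Omega_v\big]=Q(\Omega_v)\in[1-q,1].\qquad∎$$

### B.3. Proof of Theorem 3

**Linearization.** Use the value of $\eta$ in the statement. Then $\varepsilon\le\eta\le\Delta$, and (B.3) gives $P(\tau\le1)\le2\eta^2$. In our coordinates, $|h|=\sigma$, $w_i=h^\top x_i^*$ and $|w_i|\le\varepsilon\sigma$. Consider the local martingale
$$D(s)=h^\top(\lambda(s)-\lambda_*)-\sum_iw_i(X_i(s)-\nu_i)-h^\top\zeta(s).$$
With $u=H^{-1}h-h$, (4.3) gives
$$dD=u^\top d\mathcal N-\sum_i\frac{\delta_iw_i}{1+\delta_i}\,dX_i .$$
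By the triangle inequality and (B.2), before $\tau$ we have
$$\Big(\frac12\frac{d\langle D\rangle}{ds}\Big)^{1/2}\le|H^{-1/2}(I-H)h|+\frac{\eta}{1-\eta}\Big(\sum_iX_iw_i^2\Big)^{1/2}\le9\eta\sigma .$$
So the quadratic variation rate is at most $(13\eta\sigma)^2$. Lemma A.1 yields $P(|D(1)|>26\Delta\sigma,\ \tau>1)\le2\eta^2$.

Return to Algorithm 1 and define
$$S_1=\sum_iw_i(G_i-Y_i-\alpha_i)+h^\top\zeta .$$
The sum $S_0+S_1$ is a function of $(G,\zeta)$ alone. We have therefore shown that
$$P\big(|h^\top(\widetilde\lambda-\lambda_*)-S_0-S_1|>26\Delta\sigma\big)\le4\eta^2.\tag{B.4}$$
By Markov's inequality, the conditional probability of this event given $Y$ is at most $\eta$, except on a set of probability at most $4\eta$.

**Part (i).** Given $Y$, the variable $G_i$ is infinitely divisible with $j$th cumulant $(j-1)!\,Y_i+j!\,\alpha_i$. So $S_1$ is conditionally centered and infinitely divisible. Its conditional variance is
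$$V=\sigma_1^2+\sum_iw_i^2(Y_i-\mu_i),$$
and its fourth cumulant is at most $12\varepsilon^2\sigma^2V$.

The centered Poisson sum $(V-\sigma_1^2)/\sigma^2$ has jumps and variance at most $\varepsilon^2$. Since $\Delta<0.26$, Bernstein's inequality gives
$$P\big(|V-\sigma_1^2|>2\Delta\sigma^2\big)\le2e^{-\Delta^2/\varepsilon^2}\le2\eta .$$
Outside this event, $V\ge0.48\sigma^2$. Lemma A.2 then shows that the conditional distribution function of $S_1/\sigma_1$ is uniformly within $C\Delta$ of $\Phi$. Together with (B.4), this proves (i).

**Part (ii).** Put $U=\Phi(-|S_0|/\sigma_1)$. On the event in (i), the smaller of the two conditional tail probabilities of $h^\top\widetilde\lambda$ at $h^\top\lambda_*$ is within $C\Delta$ of $U$. So the probability of non-coverage lies between
$$P(U<\gamma/2-C\Delta)-6\eta\qquad\text{and}\qquad P(U<\gamma/2+C\Delta)+6\eta .$$
We may assume $C\Delta\le1/12$. If $\sigma_0=0$, then $U=1/2$ and the claim follows.

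Otherwise put $r=\sigma_1/\sigma_0\ge1$. For $0<y\le1/3$, apply Lemma A.2 to $S_0$ at $x=\pm\sigma_1\Phi^{-1}(y)$, with $\varrho=\varepsilon\sigma$. This gives
$$\big|P(U<y)-2\Phi(r\Phi^{-1}(y))\big|\le C\varepsilon .$$
The derivative of $\Phi(r\Phi^{-1}(y))$ is $r\exp\{-(r^2-1)\Phi^{-1}(y)^2/2\}$, which is bounded uniformly in $r\ge1$ and $y\le1/3$. Extended by zero to $y\le0$, this function is therefore Lipschitz with an absolute constant. Evaluating it at $\gamma/2\pm C\Delta$ completes the proof. ∎

### B.4. Proof of Proposition 1

Run Section B.1 in the reduced model with $\eta=1/5$, and extend $\lambda(s)$ by zero on $Z$. Let $S$ be the set of remaining pixels. In this proof, $H$ and $\mathcal N$ refer to the full model in the original coordinates.

For $j\in Z$, define
$$g_j(s)=\partial_jL(\lambda(s)\mid X(s),\zeta(s))=t\sum_ia_{ij}-\sum_{i\text{ retained}}a_{ij}\frac{X_i}{a_i^\top\lambda}+(R\lambda)_j-\zeta_j .$$
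By Theorem 1, this is a local martingale starting at $g_j$, with differential $H_{jS}H_{SS}^+d\mathcal N_S-d\mathcal N_j$. Its quadratic variation rate is twice a Schur complement, and so is at most $2H_{jj}$.

Put $U_j=\big(\sum_iX_i(x_{ij}^*)^2+R_{jj}\big)/g_j^2$. This martingale starts at a value at most $\varepsilon_0^2$ and has quadratic variation rate at most $2\varepsilon_0^4U_j$. By Lemma A.1, it reaches $2\varepsilon_0^2$ by time $1$ with probability at most $2e^{-1/(8\varepsilon_0^2)}$.

Until then, and before $\tau$, the rate of $g_j(s)/g_j$ is at most $2\cdot\frac{25}{16}U_j\le7\varepsilon_0^2$. So $g_j(s)$ reaches zero during this part of $[0,1]$ with probability at most $2e^{-1/(14\varepsilon_0^2)}$.

Hence, with probability at least $1-q_0$, we have $\tau>1$ and $g_j(1)>0$ for all $j\in Z$. Convexity then gives
$$L(\lambda\mid G,\zeta)\ge L(\lambda(1)\mid G,\zeta)+\sum_{j\in Z}g_j(1)\lambda_j\qquad(\lambda\succeq0).$$
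So every minimizer vanishes on $Z$ and solves the reduced problem. By Markov's inequality, the conditional probability of failure exceeds $\sqrt{q_0}$ with probability at most $\sqrt{q_0}$. This gives the last assertion. ∎

### B.5. Proof of Theorem 4

**One block.** With data $X\in\mathbb R^3_+$, the minimizer satisfies $t(\lambda_1+\lambda_2)=\|X\|_1$. The proportion $z=\lambda_1/(\lambda_1+\lambda_2)$ maximizes
$$X_1\log(1+z)+X_2\log z+X_3\log(1-z)$$
on $[0,1]$. Solving a quadratic equation gives $t\lambda_1=\psi(X)$ on the whole closed orthant, where
$$\psi(X)=\tfrac12\Big(X_1-X_3+\sqrt{(X_1-X_3)^2+4X_2\|X\|_1}\Big).$$
The function $\psi$ is homogeneous of degree one and satisfies $0\le\psi\le\|X\|_1$. It is smooth on $\{X_2>0\}$, where $\mathcal L\psi=0$ by Theorem 1 and continuity.

The mean counts in a block are $t\mu^0$, where $\mu^0=(4,1,4)$ and $\psi(\mu^0)=3$. Local smoothness and linear growth give $|\psi(x)-3|\le C|x-\mu^0|$ on the orthant. For each procedure in the theorem, the functional is thus a sum of $n$ i.i.d. terms with variance $O(1/t)$. Let $b_t$ be the bias of one term. By (3.1), or by Chebyshev's inequality for (iii), the negative assertions follow once
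$$nt\,b_t^2\to\infty.\tag{B.5}$$

**Part (i).** The first assertion follows from Theorem 3. For the second, let $\rho$ be the absorption time of $X_2$. By (4.2), $P(\rho\le s)=e^{-t/s}$.

The local martingale $\psi(X(s\wedge\rho))$ is dominated by the integrable variable $\sup_{s\le1}\|X(s)\|_1$, so it is a martingale on $[0,1]$. After $\rho$ we have $\psi=(X_1-X_3)_+$, and $\rho$ is independent of $(X_1,X_3)$. Therefore
$$\mathbb E\psi(X(s))-3t=\mathbb E[f(s)-f(\rho);\rho\le s],\qquad f(s)=\mathbb E(X_1(s)-X_3(s))_+.\tag{B.6}$$
The function $f$ is nondecreasing. Since $X_1(s)-X_3(s)$ has variance $16st$, the central limit theorem and uniform integrability give $f(s)\sim\sqrt{8st/\pi}$. For large $t$ it follows that
$$b_t\ge t^{-1}e^{-2t}\{f(1)-f(1/2)\}\gtrsim t^{-1/2}e^{-2t}.$$
If $t\le\frac15\log n$, then $ntb_t^2\gtrsim n^{1/5}$, which proves (B.5).

Formula (B.6) also shows that, for $s\le1$,
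$$\mathbb E\psi(X(s)/t)=3+O(e^{-t}).\tag{B.7}$$

**Comparison of cumulants.** Let $U,U'\in\mathbb R_+^3$ have independent coordinates and mean $\mu^0$. Suppose the $j$th cumulants of their coordinates are $\kappa_j\mu_i^0t^{1-j}$ and $\kappa_j'\mu_i^0t^{1-j}$, with $\kappa_j=\kappa_j'$ for $j<k$. We claim that
$$\mathbb E\psi(U)-\mathbb E\psi(U')=(\kappa_k-\kappa_k')\,d_k\,t^{1-k}+O(t^{-k}),\qquad d_k=\frac1{k!}\sum_i\mu_i^0\,\partial_i^k\psi(\mu^0).\tag{B.8}$$

To see this, replace $\psi$ by its Taylor polynomial of degree $2k-1$ at $\mu^0$. The error is $O(|x-\mu^0|^{2k})$ on the whole orthant, and has expectation $O(t^{-k})$. Now expand the centered moments as sums of products of cumulants of order at least two. Products involving only orders below $k$ cancel. A product containing an order above $k$, or order $k$ together with another factor, is $O(t^{-k})$. The remaining terms give (B.8).

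**The coefficients $d_k$ do not vanish for $k\ge3$.** Their generating function is
$$\sum_i\mu_i^0\,\psi(\mu^0+xe_i)=24\sqrt{(1+\omega x/6)(1+\bar\omega x/6)}+3\sqrt{(1+x)(1+x/9)},$$
where $|\omega|=1$ and $\operatorname{Re}\omega=1/3$. Put $\beta_j=\big|\binom{1/2}{j}\big|$. Squaring the series for $\sqrt{1-x}$ gives $\sum_{j=1}^{k-1}\beta_j\beta_{k-j}=2\beta_k$.

The coefficient of $x^k$ in the first term has absolute value at most $96\cdot6^{-k}\beta_k\le\frac49\beta_k$. In the second term, it has absolute value at least
$$3\Big(\beta_k-\sum_{j=1}^{k-1}9^{-j}\beta_j\beta_{k-j}\Big)\ge\tfrac73\beta_k .$$
Hence $d_k\ne0$.

**Part (ii).** Let $U$ be the weighted counts divided by $t$, so that $\kappa_j=\mathbb E\xi^j$. Take $U'=X(1)/t$, for which $\kappa_j'=j!$. By (B.7) and (B.8), $|b_t|\asymp t^{1-k}$. Thus $ntb_t^2\asymp N(p/N)^{2k-2}\to\infty$.

**Part (iii).** Take $U=Y/t$, so that $\kappa_j=1$. Take $U'=X(1/2)/t$, for which (4.2) gives $\kappa_j'=j!\,2^{1-j}$. These sequences first differ at $k=3$. So $|b_t|\asymp t^{-2}$ and $ntb_t^2\asymp p^4/N^3\to\infty$. Since $\sigma^2\asymp n/t$, the claim follows. ∎
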